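# The Price of Disagreement Sets in Contextual Bandits with Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit learner only needs to explore its *disagreement set*: the actions that are best for some predictor in its class. Foster et al. (2018) compute this set with a regression oracle when the class is a product across actions, and leave the general case open. We show that no efficient general procedure exists. Finding a disagreement set of size $k$ at margin $\gamma$ takes $(\Theta(\sqrt k\log(1/\gamma)))^k$ oracle calls, up to factors polynomial in $1/\gamma$ and the number of actions $K$. The obstruction also costs regret. With $N$ contexts, $T$ rounds and $Q$ calls, the minimax regret is $\sqrt{NT\min\{K,\,k+k^2Q^{-2/k}\}}$ up to a logarithmic factor, once $Q$ exceeds a fixed polynomial. Thus $k$ plausible actions can cost an efficient learner as much as $k^2$ unstructured ones. Unless $\mathsf{NP}=\mathsf{RP}$, this gap persists for explicit classes that admit exact weighted regression in polynomial time.

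## 1 Introduction

We study whether a contextual bandit learner can tell which actions are worth trying when it accesses its model class through regression. Often a model allows only a few of many available actions to be best in a given context. A learner that knows these actions can ignore the others, and its regret then depends only on their number.

The elimination variant of RegCB (Foster et al., 2018) is built on this idea. Following Krishnamurthy et al. (2017), it uses a regression oracle to compute a reward interval for each action, and discards the actions whose intervals are dominated. For *product classes*, which model each action separately, the surviving actions are exactly the disagreement set. The disagreement-based analysis of RegCB relies on this identity, and Section 4.1 of that paper poses the efficient computation of the set for non-product classes as an open problem.

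Later algorithms avoid the problem. SquareCB (Foster & Rakhlin, 2020), FALCON (Simchi-Levi & Xu, 2020) and UCCB (Xu & Zeevi, 2020) achieve regret $\tilde O(\sqrt{KT\log|\mathcal F|})$, paying for all $K$ actions. AdaCB (Foster et al., 2020) has disagreement-based guarantees for general classes, and is implemented with confidence bounds on differences between two actions. Such pairwise tests give only a superset of the disagreement set.

In this paper we determine the cost of computing the set and the cost of doing without it. In Section 3, we prove that the number of oracle calls is superexponential in the size $k$ of the set, and give a matching algorithm. In Section 4, we find the trade-off between oracle calls and regret. For one context and $K\ge k^2$, a learner that knows the set has regret $\tilde O(\sqrt{kT})$, while every learner making $2^{O(k)}$ calls has regret $\Omega(k\sqrt T)$. At $K=T=k^2$, these are $\tilde O(T^{3/4})$ and $\Omega(T)$. We also treat arbitrary context spaces, and remove the black-box assumption.

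Limits of optimization oracles are known in adversarial online learning (Hazan & Koren, 2016) and reinforcement learning (Golowich et al., 2024). The closest hardness result for bandits is due to Brukhim et al. (2025). They hide satisfying assignments among predictors that make fitting easy, a device we also use. Their classes have exponentially many actions, and their fitting algorithm finds a predictor consistent with the observations. Our lower bounds hold although the learner has time to enumerate the actions and can solve every weighted regression problem exactly, including problems with invented rewards.

## 2 Preliminaries

We use the stochastic protocol of Foster et al. (2018). In round $t$, a context $x_t\in\mathcal X$ and a reward vector $r_t\in[0,1]^K$ are drawn from a fixed distribution. The learner sees $x_t$, chooses $a_t\in\mathcal A=\{1,\dots,K\}$ and observes $r_t(a_t)$. It works with a finite class $\mathcal F$ of predictors $f:\mathcal X\times\mathcal A\to[0,1]$.

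**Assumption 1** (Realizability). Some $f^\star\in\mathcal F$ satisfies $f^\star(x,a)=\mathbb E[r(a)\mid x]$ for all $x,a$.

Throughout, *regret* means $\mathbb E\sum_{t\le T}[\max_a f^\star(x_t,a)-f^\star(x_t,a_t)]$. The *disagreement set* at $x$ is
$$A_{\mathcal F}(x)=\bigcup_{f\in\mathcal F}\operatorname*{argmax}_{a}f(x,a).$$
The class has *margin* $\gamma$ if, at every context, each predictor's best action beats all its other actions by at least $\gamma$. When $x$ is fixed we write $f(a)$ for $f(x,a)$. Logarithms are natural, and $c,C$ denote positive universal constants.

**Regression Oracle.** A query is a finite set of examples $(w,x,a,y)$ with $w\ge0$. The oracle returns a minimizer over $\mathcal F$ of $\sum w(f(x,a)-y)^2$, which the learner may evaluate anywhere. Ties are broken by a fixed rule that is part of the instance. Except in Section 4.3, the learner knows the numerical parameters but has no other access to $\mathcal F$. Our algorithms use targets $y\in[0,1]$. Our lower bounds allow arbitrary real targets and randomized learners.

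## 3 Computing the Disagreement Set

Let $R(f)$ be the total squared loss of $f$ on a given history. For $\beta>0$, define the version space $\mathcal F_\beta=\{f:R(f)\le R_{\min}+\beta\}$, where $R_{\min}=\min_{\mathcal F}R$. For an empty history, $\mathcal F_\beta=\mathcal F$.

**Theorem 1.** *Let $3\le k\le K$ and $0<\gamma\le1/8$.*

*(a) Suppose an algorithm computes $A_{\mathcal F}(x)$ with probability at least $2/3$ for every one-context class with margin $\gamma$ and $|A_{\mathcal F}(x)|\le k$. Then its worst-case number of oracle calls is at least*
$$\big(c\sqrt k\log(1/\gamma)\big)^{k-2}.$$

*(b) For any class and history with $|A_{\mathcal F_{2\beta}}(x)|\le k$, Algorithm 1 makes at most*
$$1+(5kK/\gamma)\big(10\sqrt k\log(1/\gamma)\big)^{k}$$
*calls. It returns $S\subseteq A_{\mathcal F_{2\beta}}(x)$ such that $\max_{b\in S}f(b)>\max_a f(a)-\gamma$ for all $f\in\mathcal F_\beta$. In the setting of (a), $S=A_{\mathcal F}(x)$.*

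> **Algorithm 1** Expand
>
> 1. Let $S$ consist of one best action of a minimizer of $R$.
> 2. Let $G=\{\frac\gamma4(1+\frac1{4\sqrt{|S|}})^i:i=0,1,\dots\}\cap[0,1]$.
> 3. For each $a\notin S$, $z\in\frac\gamma4\mathbb Z\cap[0,1]$ and $s\in G^S$ such that every $y_b:=z-\gamma/2-s_b$ is nonnegative, use the oracle to minimize
> $$\Phi(f)=\frac{R(f)-R_{\min}}\beta+\frac{8(f(a)-z)^2}{\gamma^2}+\sum_{b\in S}\frac{8(f(b)-y_b)^2}{s_b^2}.$$
> 4. If some answer lies in $\mathcal F_{2\beta}$ and has a best action outside $S$, add that action to $S$ and go to step 2. Otherwise return $S$.

### 3.1 The Hard Classes

All our lower bounds use one construction with a single context. Split the actions into $d=m\ell$ *visible* actions, arranged in $m$ blocks of size $\ell$, and $K'=K-d\ge1$ *hidden* actions. Fix $\rho$ with $1/\sqrt d\le\log\rho\le2/\sqrt d$. Define depths $s_i=2\gamma\rho^i$ for $0\le i<n$, where we always ensure $s_{n-1}\le3/4$.

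For a *key* $u\in\{0,\dots,n-1\}^m$ and a hidden action $h$, define the *needle*
$$v_{u,h}(a)=\begin{cases}3/4-s_{u_j}&\text{if $a$ is in visible block $j$},\\ 3/4-\gamma&\text{if }a=h,\\ 3/4-2\gamma&\text{otherwise.}\end{cases}$$
For visible $b$, the *decoy* $v_{u,h,b}$ is obtained from $v_{u,h}$ by raising its value at $b$ to $3/4$. Given a set $W$ of pairs $(u,h)$, the class $\mathcal V_W$ contains all decoys and the needles indexed by $W$. It has margin $\gamma$. Its disagreement set consists of the visible actions and the hidden actions that occur in $W$. Its oracle returns the first optimal decoy in a fixed order, unless a needle is strictly better.

A decoy pays for one wrong coordinate, whereas a needle pays for the query's errors on all $d$ visible coordinates. To obtain a needle, a query must therefore guess a typical depth to relative accuracy about $1/\sqrt d$. Lemma 1 in the appendix makes this precise.

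**Discussion.** The proof of (a) also applies when $W$ pairs one key with every hidden action. Hence, even at margin $1/8$, it takes $K^{\Omega(\log\log K)}$ calls to distinguish a disagreement set of size below $\log K$ from all of $\mathcal A$.

Non-convexity is essential. For a compact convex class and an empty history, step 3 can instead alternate Euclidean projections between the class and $\{v\in[0,1]^K:v(a)\ge v(b)+\gamma\ \ \forall b\in S\}$. If these sets meet, the squared step lengths sum to at most $K$. Thus $O(K/\gamma^2)$ calls find a predictor that prefers $a$ to all of $S$.

## 4 Regret Guarantees

A learner need not compute the disagreement set, and it can use observed rewards to guide its queries. We now determine how much this helps.

### 4.1 Oracle Calls versus Regret

Consider realizable instances with $N$ contexts and $|A_{\mathcal F}(x)|\le k$ for every $x$. Let $\mathfrak M(Q)$ be the minimax regret over these instances for learners that make at most $Q$ oracle calls.

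**Theorem 2.** *Let $2\le k\le K$ and $T\ge KN$, and set $K_Q=\min\{K,\ k+k^2Q^{-2/k}\}$. Then*
$$c\sqrt{K_QNT}\ \le\ \mathfrak M(Q)\ \le\ C\sqrt{K_QNT}\,\log T.$$
*The lower bound holds for all $Q\ge1$, and the upper bound for all $Q\ge2KT^2$.*

The upper bound comes from running UCB on the actions discovered so far, while searching for new ones with $g$ guesses per known action. Set $\lambda=2\log T$, $B=k\lambda/g^2$ and $Z=\{0,1/T,\dots,1\}$.

> **Algorithm 2** SearchUCB (one copy per context, starting from $S=\emptyset$)
>
> On each visit to the context:
> 1. For $b\in S$, let $\tau_b$ be its number of plays and $\hat\mu_b$ its average reward. Split $[\hat\mu_b-\sqrt{\lambda/\tau_b},\,\hat\mu_b+\sqrt{\lambda/\tau_b}]\cap[0,1]$ into $g$ equal pieces, and let $Y_b$ be the set of their midpoints.
> 2. For each $a\notin S$, $z\in Z$ and $y\in\prod_{b\in S}Y_b$, use the oracle to minimize $BT^2(f(a)-z)^2+\sum_{b\in S}\tau_b(f(b)-y_b)^2$.
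> 3. If some answer has a best action outside $S$, add one such action to $S$ and play it. Otherwise play the $b\in S$ maximizing $U_b=\hat\mu_b+(\sqrt\lambda+\sqrt{2B})/\sqrt{\tau_b}$.

**Discussion.** For a product class, two calls per context and action find the extreme predictions, and these determine the disagreement set. Regret $\tilde O(\sqrt{kNT})$ follows. For general classes with $K\ge k^2$ and $T$ polynomial in $k$, Theorem 2 shows that the same regret requires $k^{(1/2-o(1))k}$ calls.

The needle instances satisfy the conditions of RegCB's disagreement-based analysis. They have Massart margin $\gamma$. With one context, the disagreement coefficient $\theta_0$ of Foster et al. (2018) is at most $15$, because only $f^\star$ has policy regret below $\gamma$ and all reward widths are below $15\gamma$.

### 4.2 Arbitrary Context Spaces

For large context spaces, the usual measure of complexity is $\log|\mathcal F|$. In that bound, $K$ can be replaced by the average size of the disagreement set, without computing the set.

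**Theorem 3.** *(a) Given $|\mathcal F|$ and $\bar k\ge\mathbb E_x|A_{\mathcal F}(x)|$, Algorithm 3 with a suitable $\eta$ makes $O(KT^3)$ calls and, for $T\ge2$, has regret*
$$O\Big(\sqrt{\bar kT\log(|\mathcal F|T)\log T}\Big).$$

*(b) Let $k$ be sufficiently large, and let $m$ be an integer with $\log K\le m<k$ and $km\le K\le T$. Every learner making at most $e^m$ calls has regret at least $c\sqrt{kTm}$ on some one-context instance with $|A_{\mathcal F}(x)|\le k$ and $\log|\mathcal F|\le7m$.*

Algorithm 3 borrows the counterfactual actions and potential argument of Xu & Zeevi (2020). Our change is to let the oracle supply the optimism, so that every action played lies in the disagreement set.

> **Algorithm 3** Counterfactual search (parameter $\eta>0$)
>
> In round $t$, let $\hat f_t$ be the least-squares fit to the history. Define $\pi_t(x)$ as follows, with fixed tie-breaking.
> 1. Let $P_t(f,x)=\sum_{s<t}\big(f(x,\pi_s(x))-\hat f_t(x,\pi_s(x))\big)^2$.
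> 2. For each $a\in\mathcal A$ and $z\in Z$, use the oracle to minimize $\eta P_t(f,x)+T(f(x,a)-z)^2$.
> 3. Among the answers, select $f$ maximizing $\max_bf(x,b)-\eta P_t(f,x)$. Let $\pi_t(x)$ be its best action.
>
> Compute $\pi_1(x_t),\dots,\pi_t(x_t)$ in order, and play $\pi_t(x_t)$.

**Discussion.** The statistical lower bound of Agarwal et al. (2012) obtains its dependence on $\log|\mathcal F|$ from many contexts. With one context that dependence is statistically unnecessary. Part (b) shows that it returns when the number of calls is limited to a small power of $|\mathcal F|$.

### 4.3 Explicit Classes

The gap remains when the learner is given a full description of the class.

**Theorem 4.** *Fix an integer $p\ge1$. There is a family of one-context classes, each specified by a string and having $K=k^2$ actions for some $k$, with the following properties.*

*(a) Given the string, weighted least squares on rational data can be solved exactly in polynomial time.*

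*(b) Deciding whether an action is in the disagreement set is $\mathsf{NP}$-hard.*

*(c) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time learner that is given the string has regret at most $ck\sqrt T$, at horizon $T=k^{2p}$, on all realizable instances from the family with $|A_{\mathcal F}(x)|\le k$ and $k$ sufficiently large.*

The rate in (c) is tight up to $\sqrt{\log T}$, since Algorithm 2 with $g=1$ has regret $O(k\sqrt{T\log T})$ using polynomially many regressions.

The proof encodes satisfying assignments as keys. Error correction makes regression easy, while secrecy of the encoding makes rewards uninformative. Decatur et al. (2000) used codes with both properties to separate computational from statistical sample complexity in PAC learning.

## 5 Conclusion and Discussion

The efficient computation of disagreement sets in RegCB cannot be extended to general classes. For efficient learners, this raises the worst-case effective number of actions from $k$ to $\min\{K,k^2\}$. Two questions remain:

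- Can the factor $\log T$ in Theorem 2 be removed?
- Our hard classes are artificial. Does the gap occur for standard non-convex models that share parameters across actions?

## A Proofs

### A.1 Proofs from Section 3

The loss of a one-context query has the form $\mathcal L(v)=\sum_a\mathcal L_a(v(a))$, where each $\mathcal L_a$ is constant or a strictly convex quadratic. Let
$$q_j(s)=\sum_{b\in\text{block }j}\mathcal L_b(3/4-s),$$
and let $\bar u_j$ be the first index $i$ minimizing $q_j(s_i)$. For a key $u$, put $D_j=\max\{|u_j-\bar u_j|-1,0\}$. We say that the query *exposes* $u$ if
$$\sum_{j=1}^m\big(1-e^{-D_j/\sqrt d}\big)^2<1/\ell.\tag{1}$$
This condition does not depend on $W$.

**Lemma 1.** *If $v_{u,h}$ has strictly smaller loss than every decoy, then the query exposes $u$. A query exposes at most $2mn\,16^m$ keys. If $n\le\sqrt d$, it exposes at most $16^m$ keys, and each satisfies $\sum_jD_j^2<6m$.*

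**Proof.** Let $e_j(s)=q_j(s)-q_j(s_{\bar u_j})$, which is nonnegative at every depth $s_i$. Put
$$E=\mathcal L(v_{u,h})-\mathcal L(v_{\bar u,h})=\sum_je_j(s_{u_j})\ge0.$$
The average of $\mathcal L(v_{\bar u,h,b})-\mathcal L(v_{\bar u,h})$ over $b$ in block $j$ is $e_j(0)/\ell$. Since the needle beats these decoys, $E<e_j(0)/\ell$ for every $j$. Therefore $e_j(0)>0$ and
$$\sum_j e_j(s_{u_j})/e_j(0)<1/\ell.\tag{2}$$
Each $e_j$ is thus a strictly convex quadratic with root $s_{\bar u_j}>0$. Its other root $\zeta_j$ is positive because $e_j(0)>0$, and
$$\frac{e_j(s)}{e_j(0)}=\Big(\frac s{s_{\bar u_j}}-1\Big)\Big(\frac s{\zeta_j}-1\Big).$$

If $u_j>\bar u_j$, then $e_j(s_{\bar u_j+1})\ge0$ forces $\zeta_j\le s_{\bar u_j+1}$. At $s=s_{u_j}$, both factors are then at least $\rho^{D_j}-1\ge1-\rho^{-D_j}$. If $u_j<\bar u_j$, then $e_j(s_{\bar u_j-1})\ge0$ forces $\zeta_j\ge s_{\bar u_j-1}$, and both factors are at most $-(1-\rho^{-D_j})$. If $u_j=\bar u_j$, then $D_j=0$. Since $\rho\ge e^{1/\sqrt d}$, (2) implies (1).

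Now suppose (1) holds. An index with $D_j>2\sqrt d$ contributes more than $1/2$ to the sum. Hence there is at most one such index, and there is none if $n\le\sqrt d$. For $0\le y\le2$, concavity gives $(1-e^{-y})^2\ge y^2/6$. The remaining indices therefore satisfy $\sum D_j^2<6d/\ell=6m$. Bounding the indicator of this inequality by $\exp((6m-\sum D_j^2)/12)$, the number of choices for their coordinates is at most
$$e^{m/2}\Big(3+2\sum_{D\ge1}e^{-D^2/12}\Big)^m\le\big(\sqrt e\,(3+\sqrt{12\pi})\big)^m\le16^m.$$
There are at most $mn$ choices for an exceptional index and its value, giving at most $(1+mn)16^m$ keys in total. ∎

**Proof of Theorem 1(a).** Take $\ell=1$, $m=d=k-1$ and $n=1+\lfloor\frac{\sqrt d}2\log\frac3{8\gamma}\rfloor$. Then $s_{n-1}\le3/4$ and $n\ge\frac15\sqrt k\log(1/\gamma)$.

Fix a hidden action $h$ and draw $u$ uniformly. The classes $\mathcal V_\emptyset$ and $\mathcal V_{\{(u,h)\}}$ have different disagreement sets, both of size at most $k$. Run a $Q$-call algorithm on both with the same coins. By Lemma 1, the runs agree unless a query of the first run exposes $u$. That run is independent of $u$, and the outputs must differ with probability at least $1/3$. Thus
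$$1/3\le Q\cdot2dn\,(16/n)^d=32dQ\,(16/n)^{d-1}.$$
Since $96d\le192^{d-1}$ for $d\ge2$, we obtain $Q\ge(n/3072)^{k-2}$. ∎

**Proof of Theorem 1(b).** The inclusion $S\subseteq A_{\mathcal F_{2\beta}}(x)$ holds throughout, so there are at most $k$ passes. There are at most $5/\gamma$ values of $z$, and $|G|\le1+5\sqrt k\log(4/\gamma)\le10\sqrt k\log(1/\gamma)$. This bounds the number of calls.

Suppose some $f\in\mathcal F_\beta$ has $f(a)\ge\max_{b\in S}f(b)+\gamma$. We show that the pass adds an action. Choose $z$ on the grid with $f(a)-\gamma/4<z\le f(a)$, and put $\theta=z-\gamma/2$. For each $b\in S$ we have $\gamma/4<\theta-f(b)\le1$, so some $s_b\in G$ satisfies
$$s_b\le\theta-f(b)<\Big(1+\frac1{4\sqrt{|S|}}\Big)s_b.$$
Then $0\le f(b)\le y_b<f(b)+s_b/(4\sqrt{|S|})$. This query is therefore made, and $\Phi(f)<1+\frac12+\frac12=2$.

Its answer $f'$ also has $\Phi(f')<2$. All terms of $\Phi$ are nonnegative, so $f'\in\mathcal F_{2\beta}$, $|f'(a)-z|<\gamma/2$, and $|f'(b)-y_b|<s_b/2$ for $b\in S$. Hence $f'(a)>\theta>f'(b)$ for all $b\in S$, and $f'$ has a best action outside $S$. ∎

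### A.2 Proofs from Section 4.1

All regret lower bounds use Bernoulli rewards. Suppose $n\le\sqrt d$ and $\gamma\le1/30$. Then $s_{n-1}\le2e^2\gamma\le1/2$, so all means lie in $[1/4,3/4]$. By convexity, $s_{n-1}-s_0\le2\gamma(e^{2n/\sqrt d}-1)\le13\gamma n/\sqrt d$. On this range, $\mathrm{KL}(\mathrm{Ber}(\mu)\|\mathrm{Ber}(\mu'))\le\frac{16}3(\mu-\mu')^2$. So the divergence of one reward of a needle from $\mathrm{Ber}(3/4-2\gamma)$, in either direction, is at most
$$1000\gamma^2n^2/d\ \text{ for a visible action},\qquad 6\gamma^2\ \text{ for a hidden action}.\tag{3}$$

**Lemma 2.** *Suppose $m,K'\ge20$, $n\le\sqrt d$, $T\ge K$ and $Q(16/n)^m\le e^{-m}$. Define $\gamma$ by*
$$\gamma^2T=10^{-5}\min\{K',\,md/n^2\}.$$
*Draw $(u,h)$ uniformly, and let $\mathcal F=\mathcal V_{\{(u,h)\}}$ and $f^\star=v_{u,h}$. Every learner making at most $Q$ calls has regret at least $\gamma T/4$, averaged over $(u,h)$.*

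**Proof.** Since $T\ge K'$, we have $\gamma\le1/30$. Consider three joint laws of $(u,h)$ and the run, all using the oracle of $\mathcal V_\emptyset$:

- Under $\mathbb P_1$, the mean rewards are $v_{u,h}$.
- Under $\mathbb P_2$, the mean of $h$ is lowered to $3/4-2\gamma$.
- Under $\mathbb P_3$, every mean is $3/4-2\gamma$.

Let $X$ be the event that some query exposes $u$, and let $Y$ be the event that $h$ is played more than $T/2$ times. By Lemma 1, the true run can be coupled to agree with the run under $\mathbb P_1$ until $X$ occurs. So the true probability of $X\cup Y$ is $\mathbb P_1(X\cup Y)$.

Under $\mathbb P_3$ the run is independent of $u$, so $\mathbb P_3(X)\le Q(16/n)^m\le e^{-m}$. The chain rule and (3) give $\mathrm{KL}(\mathbb P_2\|\mathbb P_3)\le m/100$. By data processing, this divergence is at least $m\,\mathbb P_2(X)-\log2$. Hence $\mathbb P_2(X)\le1/20$.

Under $\mathbb P_2$ the run is independent of $h$, so $h$ is played at most $T/K'$ times in expectation. Therefore $\mathbb P_2(Y)\le1/10$ and $\mathrm{KL}(\mathbb P_2\|\mathbb P_1)\le6\gamma^2T/K'\le6\cdot10^{-5}$. Pinsker's inequality now gives $\mathbb P_1(X\cup Y)<1/2$. Outside $Y$, at least $T/2$ rounds each cost at least $\gamma$. ∎

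**Proof of Theorem 2, lower bound.** First let $N=1$. If $K<2k$ or $Q^{1/k}>\sqrt k/200$, then $K_Q=O(k)$. In this case we use the classical bound of Auer et al. (2002, Theorem 5.1 and its proof): for $T\ge k$ and a suitable $\epsilon$, if a uniformly random one of $k$ Bernoulli arms has mean $1/2+\epsilon$ and the others have mean $1/2$, every learner has regret $\Omega(\sqrt{kT})$. Let $\mathcal F$ consist of these $k$ vectors, padded with zeros. This class does not depend on the good arm, so its oracle gives no information.

Otherwise $k\ge40000$. Take $\ell=1$, $m=d=k-1$ and $n=\lceil44Q^{1/d}\rceil$. Then $Q(16/n)^m\le e^{-m}$. Also $Q^{1/d}\le Q^{1/k}k^{1/(2d)}\le2Q^{1/k}$, so $n\le90Q^{1/k}\le\sqrt d$. Since $K'\ge K/2$ and $k^2Q^{-2/k}\ge k$, Lemma 2 gives regret at least $c\sqrt{K_QT}$.

For general $N$, make the contexts uniform. At each context, place an independent copy of the random instance above, tuned to the horizon $T_0=\lfloor T/N\rfloor\ge K$. Let $\mathcal F$ be the product of these classes across contexts, with the oracle answering separately at each context.

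A given context $x$ appears at least $T_0$ times with probability at least $1/2$. Condition on such a context sequence and on the instances at the other contexts. The first $T_0$ visits to $x$ then form a one-context learner with at most $Q$ calls, which simulates everything else. Summing over $x$ gives regret at least $\frac N2c\sqrt{K_QT_0}=\Omega(\sqrt{K_QNT})$. ∎

**Proof of Theorem 2, upper bound.** If $K_Q=K$, run ordinary UCB at each context. Otherwise run Algorithm 2 with $g=\lfloor(Q/(2KT^2))^{1/k}\rfloor\ge1$. We always have $S\subseteq A_{\mathcal F}(x)$, so the number of calls is at most $TK(T+1)g^k\le Q$.

By Hoeffding's inequality and a union bound over $KNT\le T^2$ triples of context, action and count, all intervals in step 1 contain the true means with probability at least $1-2/T^2$. We work on this event.

Consider a round in which no action is added. Let $a$ be optimal and put $U=\max_{b\in S}U_b$. We claim that $f^\star(a)\le U+3/T$. This is clear if $a\in S$. Otherwise some query has $|z-f^\star(a)|\le1/T$ and $|y_b-f^\star(b)|\le\sqrt{\lambda/\tau_b}/g$ for all $b\in S$. On this query $f^\star$ has loss at most $2B$, and so does the answer $f$. Thus $f(a)\ge f^\star(a)-3/T$, and $f(b)\le y_b+\sqrt{2B/\tau_b}\le U$ for $b\in S$. Since $f$ has no best action outside $S$, we get $f(a)\le U$, proving the claim.

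The action $b$ played in this round therefore costs at most $(2\sqrt\lambda+\sqrt{2B})/\sqrt{\tau_b}+3/T$. At most $kN$ rounds add an action. By Cauchy–Schwarz, the sum of $\tau_b^{-1/2}$ over the other rounds is at most $2\sqrt{kNT}$. The regret is thus
$$O\Big(\sqrt{NT(k+k^2/g^2)\log T}\Big).$$
If $k\ge\log(2KT^2)$, then $g\ge Q^{1/k}/(2e)$. Otherwise $k^2/g^2\le4k\log T$. In both cases the stated bound follows. ∎

### A.3 Proofs from Section 4.2

**Proof of Theorem 3(a).** Round $t$ uses $1+tK(T+1)$ calls. Fix $x$ and suppress it. Let $a^\star$ be optimal, and let $f'$ answer a query $(a^\star,z)$ with $|z-f^\star(a^\star)|\le1/T$. Then
$$\eta P_t(f')+T(f'(a^\star)-z)^2\le\eta P_t(f^\star)+1/T.$$
Also $f'(a^\star)\ge z-T(f'(a^\star)-z)^2-1/(4T)$. So the selected predictor $f$ and the action $a=\pi_t(x)$ satisfy
$$f(a)-\eta P_t(f)\ge f^\star(a^\star)-\eta P_t(f^\star)-3/T.$$

Let $\tau_t=|\{s<t:\pi_s(x)=a\}|$. If $\tau_t\ge1$, two applications of $y\le\eta\tau_ty^2+1/(4\eta\tau_t)$ give
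$$f(a)-\eta P_t(f)\le\hat f_t(a)+\frac1{4\eta\tau_t}\le f^\star(a)+\eta P_t(f^\star)+\frac1{2\eta\tau_t}.$$
Every $\pi_t(x)$ lies in $A_{\mathcal F}(x)$. Hence $\tau_t=0$ for at most $|A_{\mathcal F}(x)|$ indices $t$, and the sum of $1/\tau_t$ over the others is at most $|A_{\mathcal F}(x)|(1+\log T)$.

Since $\pi_t$ is determined before round $t$, we may evaluate the regret at a single fresh context $x$. It is at most
$$\bar k+3+\frac{\bar k(1+\log T)}{2\eta}+2\eta\sum_t\mathbb E\,P_t(f^\star,x).$$
By Lemmas 8 and 9 of Foster et al. (2018), with probability at least $1-1/T$, all $f\in\mathcal F$ and $t\le T$ satisfy
$$\sum_{s<t}\mathbb E_x\big(f(x,\pi_s(x))-f^\star(x,\pi_s(x))\big)^2\le2\big(R_t(f)-R_t(f^\star)\big)+C\log(|\mathcal F|T),$$
where $R_t$ is the total squared loss before round $t$. Taking $f=\hat f_t$, and using $P_t\le T$ on the failure event, gives $\mathbb E\,P_t(f^\star,x)=O(\log(|\mathcal F|T))$. Optimizing $\eta$ proves the bound for $\bar k\le T$. For $\bar k>T$ it is trivial. ∎

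**Proof of Theorem 3(b).** Apply Lemma 2 with $m$ blocks, $\ell=\lfloor(k-1)/m\rfloor$ and $n=119$. Then $(k-1)/2\le d\le k-1$ and $e^m(16/n)^m\le e^{-m}$. For large $k$ we also have $m\ge20$, $n\le\sqrt d$ and $K'\ge km/2$. The class has at most $119^mK'd+1\le e^{7m}$ members, and the regret is at least $c\sqrt{kTm}$. ∎

### A.4 Proofs from Section 4.3

We use two published results.

**Fact 1** (Guruswami, in the appendix of Shpilka, 2009). *There is a rational $\delta\in(0,1)$ such that, for any $L$, one can construct in time $\mathrm{poly}(L)$ a binary linear code of some length $\Lambda\ge L$ that has dual distance greater than $\delta\Lambda$ and is decodable from $\delta\Lambda$ errors in polynomial time.*

The dual distance condition means that any set of at most $\delta\Lambda$ coordinates of a uniform codeword is uniformly distributed.

**Fact 2** (Valiant & Vazirani, 1986). *If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $1/2$, then $\mathsf{NP}=\mathsf{RP}$.*

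**The family.** Given a number of variables $\nu$, take a code $\mathcal C$ from Fact 1 with $\nu\le\delta\Lambda/2$ and $\Lambda$ above a sufficiently large constant. Write codewords as $(\sigma,\omega)\in\{0,1\}^\nu\times\{0,1\}^d$, where $d=\Lambda-\nu$. In the construction of Section 3.1, set
$$\ell=1,\quad m=d,\quad k=d+1,\quad K=k^2,\quad\rho=1+2/\lceil\sqrt d\rceil,$$
$$J=\lceil\sqrt{12/\delta}\rceil,\quad n=2J+3\le\sqrt d,\quad\gamma_0=\frac\delta{20000\,n},\quad\gamma=\frac{\gamma_0k}{\sqrt T}.$$
All predictions are rational, since $\sqrt T=k^p$. The string lists these parameters and one formula $\psi_h$ on $\nu$ variables for each hidden action $h$. It specifies $\mathcal V_W$ with
$$W=\{((n-1)\omega,\,h):(\sigma,\omega)\in\mathcal C\text{ and $\sigma$ satisfies }\psi_h\}.$$

**Proof of Theorem 4(a) and (b).** Given a query, compute $\bar u$. Since $\ell=1$, some best decoy has the form $v_{\bar u,h,b}$, and it can be found by enumeration.

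Put $\tilde\omega_b=\mathbf 1\{\bar u_b>J+1\}$. Suppose a needle arising from the codeword $(\sigma,\omega)$ beats all decoys. Each $b$ with $\omega_b\ne\tilde\omega_b$ has $D_b\ge J$. By Lemma 1, there are fewer than $6d/J^2\le\delta d/2$ such coordinates. So $(0^\nu,\tilde\omega)$ is within distance $\nu+\delta d/2\le\delta\Lambda$ of $(\sigma,\omega)$.

It therefore suffices to decode $(0^\nu,\tilde\omega)$. If the result is a codeword $(\sigma,\omega)$, compare the best decoy with the needles $v_{(n-1)\omega,h}$ for which $\sigma$ satisfies $\psi_h$. Otherwise return the best decoy. This proves (a).

Every $\sigma$ extends to a codeword because $\nu\le\delta\Lambda$. So $h$ is in the disagreement set exactly when $\psi_h$ is satisfiable, proving (b). ∎

For (c), we must simulate rewards without knowing a satisfying assignment. Fix a learner and a string. For $\omega\in\{0,1\}^d$, let $\mathbb P^\omega$ be the law of the action–reward transcript when each visible action $b$ has mean $3/4-s_{(n-1)\omega_b}$ and every hidden action has mean $3/4-2\gamma$. Let $\mathbb P_0$ be the average of $\mathbb P^\omega$ over all $\omega$. Let $\mathbb P_\sigma$ be its average over those $\omega$ with $(\sigma,\omega)\in\mathcal C$.

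The next lemma reflects the principle that many weakly biased samples are worth few exact bits (compare Ben-David & Blais, 2020).

**Lemma 3.** *For every $\sigma$, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_0$ is at most $1/10$.*

**Proof.** Draw $\omega$ uniformly from $\{0,1\}^d$ and a transcript $H\sim\mathbb P^\omega$. As a function of $\omega$, the likelihood of $H$ factors over coordinates. The posterior is therefore a product distribution. With $\xi_b=\mathbb E[(-1)^{\omega_b}\mid H]$, Bayes' rule gives
$$\frac{\mathbb P^\omega(H)}{\mathbb P_0(H)}=\prod_{b=1}^d\big(1+\xi_b(-1)^{\omega_b}\big).\tag{4}$$
Pinsker's inequality in each coordinate, followed by (3), yields
$$\tfrac12\mathbb E\|\xi\|_2^2\le I(\omega;H)\le\mathbb E_\omega\mathrm{KL}(\mathbb P^\omega\|\mathbb P^{(0,\dots,0)})\le\frac{1000\gamma^2n^2T}d\le4000\gamma_0^2n^2d.$$
Thus $\mathbb E\|\xi\|_1\le90\gamma_0nd$. By Markov's inequality, $\|\xi\|_1\le\delta d/(4e)$ with $\mathbb P_0$-probability at least $19/20$.

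Now expand (4) and average it over the $\omega$ with $(\sigma,\omega)\in\mathcal C$. Any set of at most $\delta d/2$ coordinates of such an $\omega$ is uniform, so all nonconstant terms of degree at most $\delta d/2$ vanish. Whenever $\|\xi\|_1\le\delta d/(4e)$, we obtain
$$\Big|\frac{\mathbb P_\sigma(H)}{\mathbb P_0(H)}-1\Big|\le\sum_{j>\delta d/2}\frac{\|\xi\|_1^j}{j!}\le\sum_{j>\delta d/2}\Big(\frac{e\|\xi\|_1}j\Big)^j\le2^{1-\delta d/2}\le\frac1{20}.$$
The total variation distance equals $\mathbb E_0\max\{1-\mathbb P_\sigma(H)/\mathbb P_0(H),0\}$, which is at most $1/20+1/20$. ∎

**Proof of Theorem 4(c).** Suppose a polynomial-time learner has regret at most $\gamma T/8=(\gamma_0/8)k\sqrt T$.

*Step 1: shortening a list of formulas.* Suppose exactly one formula $\psi_h$ is satisfiable, and let $\sigma$ satisfy it. The disagreement set then has size $k$. Draw $\omega$ uniformly subject to $(\sigma,\omega)\in\mathcal C$, and let $f^\star=v_{(n-1)\omega,h}$. By the regret bound and Markov's inequality, the learner plays $h$ at least $T/2$ times with probability at least $3/4$.

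Let $M=\lceil20T/K'\rceil\le\min\{21T/K',T/2\}$, and let $Y$ be the event that $h$ is played at least $M$ times. This event is determined by the run stopped at the $M$th play of $h$. The true experiment differs from $\mathbb P_\sigma$ only in the rewards of $h$. By (3), the divergence between the two stopped runs is at most $6\gamma^2M\le252\gamma_0^2$. Pinsker's inequality and Lemma 3 give
$$\mathbb P_0(Y)\ge3/4-1/10-1/10>1/2.$$
Hence, under $\mathbb P_0$, the expected fraction of rounds spent on $h$ is at least $10/K'$.

We can sample from $\mathbb P_0$ in polynomial time, up to exponentially small error, without knowing $h$ or $\sigma$. Take $\nu K'^2$ independent runs and keep the hidden actions whose average frequency is at least $5/K'$. At most $K'/5$ actions are kept. By Hoeffding's inequality, $h$ is among them except with probability $e^{-\Omega(\nu)}$.

*Step 2: finding a unique assignment.* We prune a self-reduction tree, in the manner of Mahaney (1982). Let $\varphi$ have a unique satisfying assignment on $\nu$ variables, with $\nu$ large. Maintain at most $K'/5$ distinct prefixes of equal length, starting with the empty prefix.

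Extend each prefix by both possible bits. For each extension, form the conjunction of $\varphi$ with the constraint that the assignment begins with that extension. Pad this list to $K'$ formulas with unsatisfiable ones. If the correct prefix was present, exactly one formula is satisfiable. Step 1 then retains the correct extension in a list of at most $K'/5$.

After $\nu$ stages, test all remaining assignments. The procedure takes polynomial time and succeeds with probability at least $1-\nu e^{-\Omega(\nu)}\ge1/2$. Fact 2 gives $\mathsf{NP}=\mathsf{RP}$. ∎
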